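# On Approximation of Gaussian *m*-AANA Samples by *m*-Negatively Associated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when *m*-asymptotically almost negatively associated (*m*-AANA) Gaussian sequences are asymptotic to *m*-negatively associated (*m*-NA) sequences. For standardized variables and nonincreasing mixing coefficients $q(n)$, every such sequence is a vanishing perturbation of an *m*-NA sequence if and only if $q(n)=o(n^{-1/2})$. Every such sequence has termwise correlations bounded away from zero with some *m*-NA sequence if and only if $q(n)=O(n^{-1/3})$. Both criteria extend to nonmonotone coefficients. They also hold for non-Gaussian sequences if negative association is replaced by negative correlation. As an application, for *m*-AANA samples with a Gaussian copula, the nearest neighbor density estimator is weakly consistent at every point where the density is positive and continuous, provided only that $k_n\to\infty$ and $k_n/n\to0$.

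**Keywords:** *m*-AANA samples; negative association; Gaussian sequences; expander graphs; spherical codes; nearest neighbor estimator

**MSC:** 60E15; 60G15; 62G07

## 1. Introduction

Results on density estimators are often carried from independent data to wider and wider classes of negatively dependent data. A typical case is the nearest neighbor estimator of Loftsgaarden and Quesenberry [1],
$$f_n(x)=\frac{k_n}{2na_n(x)},\tag{1}$$
where $a_n(x)$ is the distance from $x$ to the $k_n$-th nearest of $X_1,\dots,X_n$. Yang [2] studied it for negatively associated (NA) samples, Wu and Wang [3] for asymptotically almost negatively associated (AANA) samples, and Liu et al. [4] for *m*-AANA samples. We ask how far the last of these classes is from the first.

The following notions are taken from Joag-Dev and Proschan [5] and Hu et al. [6].

**Definition 1.** *A family of random variables is NA if bounded coordinatewise nondecreasing functions of disjoint finite subfamilies have nonpositive covariance. A sequence is m-NA if every subfamily whose indices are pairwise at least $m$ apart is NA.*

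The next notion is due to Chandra and Ghosal [7] for $m=1$, where it is called AANA, and to Nam et al. [8] in general.

**Definition 2.** *Let $0\le q(n)\le1$ and $q(n)\to0$. A sequence $\{X_n\}$ is m-AANA with coefficients $q$ if*
$$\operatorname{Cov}\big(g(X_n),h(X_{n+m},\dots,X_{n+l})\big)\le q(n)\big[\operatorname{Var}g(X_n)\operatorname{Var}h(X_{n+m},\dots,X_{n+l})\big]^{1/2}\tag{2}$$
*for all $n\ge1$, $l\ge m$ and all coordinatewise nondecreasing Borel functions $g,h$ for which the variances are finite.*

An AANA sequence is *m*-AANA for every $m$, with the same coefficients. The following example is used to show that these classes are new.

**Example 1** ([4,7]). *Let $\xi_n$ be independent standard normal variables and let $0<b_n\to0$. The sequence $X_n=(1+b_n^2)^{-1/2}(\xi_n+b_n\xi_{n+1})$ is AANA but not NA. Repeating each term $m\ge2$ times gives a sequence that is m-AANA but not AANA.*

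Here $E(X_n-\xi_n)^2\to0$, however slowly $b_n$ decreases, so the example is a vanishing perturbation of an *m*-NA sequence. The same is true of all three models simulated in [4]. This suggests a question: **is an *m*-AANA sequence always asymptotic to an *m*-NA sequence?**

For general laws the answer is negative even when $q\equiv0$ (Case 3 in Section 4). For Gaussian laws, $q\equiv0$ is equivalent to *m*-NA, and the question becomes one of stability. We answer it for every $m$ and every $q$. There are two sharp thresholds, $n^{-1/2}$ and $n^{-1/3}$. Expander graphs give the obstruction at the first, and spherical codes give the obstruction at the second.

We know of no earlier approximation result of this kind. The limit theory in [7–9] works directly with inequalities for sums, under conditions such as $\sum q(n)^2<\infty$. The closest earlier results are the following.

- Joag-Dev and Proschan [5] proved that negatively correlated Gaussian variables are NA. Kolmogorov and Rozanov [10] proved that Gaussian maximal correlation is determined by linear functions. Our Theorem 1 is a monotone counterpart of the latter result.
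- Alishahi et al. [11] used the geometry of vectors with nonpositive inner products to study tail triviality of Gaussian NA sequences.
- Balla [12] proved that $\mathbb R^r$ contains at most $(2+o(1))r$ unit vectors with pairwise inner products at most $o(r^{-2/3})$. Codes of Sidel'nikov show that this exponent is sharp. Applied to the pairwise consequence of (2), Balla's theorem requires coefficients of order $o(n^{-2/3})$. Our Theorem 3 gives a linear dimension bound up to the order $n^{-1/3}$. The trace-of-a-cube argument in Lemma 3 comes from this circle of ideas; see also [13].

Section 2 contains the lemmas and Section 3 the main results. Section 4 constructs the examples, Section 5 gives the proofs, and Section 6 concludes.

A variable is *standardized* if it has mean zero and variance one. We write $\|\cdot\|$ for the $L^2$, Hilbert space or operator norm, and $\|\cdot\|_{S_p}$ for the $\ell^p$ norm of the singular values of a matrix. Put
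$$N_q(t)=\#\{n:q(n)>t\},\qquad Q(T)=\sum_{i\in T}q(i)^2.$$
A family of vectors or centered random variables $y_i$ is ***m*-obtuse** if $\langle y_i,y_j\rangle\le0$ whenever $|i-j|\ge m$. A standardized *m*-NA sequence is *m*-obtuse, and by [5] the converse holds for Gaussian sequences. Approximating sequences may be defined on an extension of the probability space.

## 2. Preliminary Lemmas

Let $x_1,x_2,\dots$ be unit vectors in a real Hilbert space, with closed span $H_0$, and put $\rho_{ij}=\langle x_i,x_j\rangle$. Let $K_n$ be the closed convex cone generated by $\{x_j:j\ge n+m\}$, and let $\pi_n$ be the point of $K_n$ nearest to $x_n$. Taking $g$ and $h$ linear in (2) shows that a standardized *m*-AANA sequence, viewed in $L^2$, satisfies
$$\langle x_n,y\rangle\le q(n)\|y\|\qquad(n\ge1,\ y\in K_n).\tag{3}$$

**Lemma 1.** *Condition (3) holds if and only if $\|\pi_n\|\le q(n)$ for all $n$. It also holds if and only if there are vectors $p_n$, possibly outside $H_0$, with*
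$$\|p_n\|\le q(n),\qquad\langle x_n-p_n,x_j\rangle\le0\quad(j\ge n+m).$$

**Proof.** The nearest point satisfies $\langle x_n-\pi_n,y\rangle\le0$ on $K_n$, with equality at $y=\pi_n$. Thus (3) gives $\|\pi_n\|^2\le q(n)\|\pi_n\|$. If $\|\pi_n\|\le q(n)$, we may take $p_n=\pi_n$. If such vectors $p_n$ exist, then $\langle x_n,y\rangle\le\langle p_n,y\rangle\le q(n)\|y\|$ on $K_n$. □

**Lemma 2.** *The vectors $x_n$ tend weakly to zero if*
$$\limsup_{i\to\infty}\ \sup_{j\ge i+m}\rho_{ij}\le0.\tag{4}$$
*In particular, they do so under (3).*

**Proof.** If $x_{n_k}\to z$ weakly, then $\langle x_i,z\rangle\le\sup_{j\ge i+m}\rho_{ij}$ for each $i$. Taking $i=n_k\to\infty$ gives $\|z\|^2\le0$. □

We shall often use Bessel's inequality in the following form. If finitely many vectors $z_j$ have Gram matrix $G$, if $p$ is a vector, and if $P$ is an orthogonal projection of rank $d$, then
$$\sum_j\langle p,z_j\rangle^2\le\|G\|\,\|p\|^2,\qquad\sum_j\|Pz_j\|^2\le d\,\|G\|.\tag{5}$$

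**Lemma 3.** *Assume (3). For a finite nonempty set $T$, put $Q=Q(T)$, $R_T=(\rho_{ij})_{i,j\in T}$ and $D_T=(\rho_{ij}^+\,1_{|i-j|\ge m})_{i,j\in T}$. Then*
$$\|R_T\|\le\big\|(|\rho_{ij}|)_{i,j\in T}\big\|\le8(m+Q),\tag{6}$$
$$\|D_T\|_{S_2}\le4\sqrt{Q(m+Q)},\tag{7}$$
$$\|R_T\|_{S_3}\le18\big(m|T|^{1/3}+Q\big).\tag{8}$$

**Proof.** Write $R_T=A-B$, where $A$ and $B$ are the entrywise positive and negative parts, and put $\lambda=2\|A\|$. Since $R_T$ is positive semidefinite, $a^\top Ba\le a^\top Aa$ for all $a$. Since $B$ has nonnegative entries, its norm is its largest eigenvalue. Hence $\|B\|\le\|A\|$ and
$$\|R_T\|\le\|A+B\|\le\lambda.$$

By Lemma 1, $\rho_{ij}^+\le|\langle p_i,x_j\rangle|$ for $j\ge i+m$. Therefore (5) gives $\|D_T\|_{S_2}^2\le2\lambda Q$. The band matrix $A-D_T$ has row sums at most $2m$, so
$$\lambda\le4m+2\sqrt{2\lambda Q}\le4m+\lambda/2+4Q.$$
This proves (6) and (7).

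By Weyl's monotonicity principle, the cubes of the positive eigenvalues of $B$ sum to at most $\|A\|_{S_3}^3$. Also $\operatorname{tr}B^3\ge0$, because the entries of $B$ are nonnegative. So the absolute cubes of the negative eigenvalues obey the same bound, and $\|B\|_{S_3}^3\le2\|A\|_{S_3}^3$. Consequently
$$\|R_T\|_{S_3}\le3\|A\|_{S_3}\le3\big(2m|T|^{1/3}+\|D_T\|_{S_2}\big),$$
and (8) follows from (7). □

The approximating vectors below may lie in any Hilbert space that contains an isometric copy of $H_0$. There are only countably many of them, so we can always place them in $H=H_0\oplus\ell^2$.

**Lemma 4.** *Let $\mathcal P$ be either of the properties "m-obtuse" and "orthonormal". Let $T\subset\mathbb N$ and $\eta<\eta'$. Suppose that for every finite $T'\subset T$ and every probability vector $w$ on $T'$, some family $(y_i)_{i\in T'}$ with property $\mathcal P$ satisfies $\sum w_i\|x_i-y_i\|^2\le\eta$. Then some family $(y_i)_{i\in T}$ with property $\mathcal P$ satisfies $\|x_i-y_i\|^2\le\eta'$ for all $i\in T$.*

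**Proof.** First let $T$ be finite. Consider the joint Gram matrices of the given $x_n$ and of families $(y_i)_{i\in T}$ with property $\mathcal P$. They form a convex set, and the error vector $(\|x_i-y_i\|^2)_{i\in T}$ is an affine function of the Gram matrix. So the error vectors form a convex set $\mathcal E$.

Suppose that $\mathcal E$ misses $(-\infty,\eta']^T$. A separating functional is bounded above on that orthant, so it can be normalized to a probability vector $w$. Then $\sum w_ie_i\ge\eta'$ for all $e\in\mathcal E$, contrary to the hypothesis.

For infinite $T$, exhaust $T$ by finite sets and take an entrywise limit of the joint Gram matrices along a diagonal subsequence. This is possible because $\|y_i\|\le1+\sqrt{\eta'}$. The limit is positive semidefinite and retains all the constraints. □

The next lemma is the main step towards the first threshold. Its bound does not depend on the number of vectors.

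**Lemma 5.** *Assume (3). Let $0<\varepsilon\le1$, and let $T\subset\mathbb N$ satisfy*
$$\#\{i\in T:q(i)>t\}\le\varepsilon^2t^{-2}\qquad\text{for all }t>0.$$
*Then there is an m-obtuse family $(y_i)_{i\in T}$ with $\|x_i-y_i\|^2\le200m\varepsilon^{1/3}$ for all $i\in T$.*

**Proof.** By Lemma 4, it suffices to treat a finite $T$ with a probability vector $w$ and to obtain a weighted error of at most $197m\varepsilon^{1/3}$. Give the indices distinct ranks $r(i)\in\{1,\dots,|T|\}$ in order of decreasing weight.

*Step 1: exceptional indices.* Call $i$ exceptional if $q(i)^2>\varepsilon/r(i)$, and put $y_i=0$ for such $i$. By the hypothesis with $t=\sqrt{\varepsilon/k}$, at most $\varepsilon k$ indices of rank at most $k$ are exceptional.

*Step 2: random blocks.* Put $L=\varepsilon^{-1/3}$ and $a_l=e^{L(l+U)}$ for $l\ge-1$, where $U$ is uniform on $[0,1)$. Let $T_l$ consist of the nonexceptional indices with $a_l<r(i)\le a_{l+1}$. Then
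$$Q(T_l)\le\varepsilon(1+L)\le2\varepsilon^{2/3}.$$
For nonempty $T_l$, Lemma 3 gives
$$\|R_{T_l}\|\le24m,\qquad\|D_{T_l}\|\le\delta:=10m\varepsilon^{1/3}.$$

*Step 3: correction within a block.* We treat the blocks in increasing order. The matrix $\delta I-D_{T_l}$ is positive semidefinite. Realize it as the Gram matrix of vectors $v_i$, $i\in T_l$, orthogonal to $H_0$ and to all vectors constructed so far. Put $z_i=x_i+v_i$. For $i,j\in T_l$ with $|i-j|\ge m$,
$$\langle z_i,z_j\rangle=\rho_{ij}-\rho_{ij}^+\le0.$$
Moreover $\|z_i-x_i\|^2=\delta$, and the Gram matrix of the $z_i$ has norm at most $24m+2\delta\le44m$.

*Step 4: separation of the blocks.* Let $P$ project onto the span of the $y_j$ from earlier blocks. Then $P=0$ for $l=-1$, and $\operatorname{rank}P\le a_l$ for $l\ge0$. Let $V$ map the range of $P$ isometrically into a subspace orthogonal to $H_0$ and to all vectors constructed so far. Put
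$$y_i=(I-P)z_i+VPz_i\qquad(i\in T_l).$$
These vectors have the same Gram matrix as the $z_i$ and are orthogonal to all earlier $y_j$. Hence the whole family is *m*-obtuse. For $l\ge0$, (5) gives
$$\sum_{i\in T_l}\|y_i-z_i\|^2=2\sum_{i\in T_l}\|Pz_i\|^2\le88ma_l.$$

*Step 5: averaging.* For every $k\ge1$, the preceding bounds give
$$\sum_{r(i)\le k}\|x_i-y_i\|^2\le\varepsilon k+2\delta k+176m\sum_{l\ge0}a_l1_{a_l<k}.$$
The expectation of the last sum over $U$ is $\int_0^\infty e^{Lu}1_{e^{Lu}<k}\,du\le k/L$. So the left side has expectation at most $197m\varepsilon^{1/3}k$.

Since $w$ is nonincreasing in rank, it is a convex combination of the uniform distributions on the sets $\{i:r(i)\le k\}$. Thus the expected weighted error is at most $197m\varepsilon^{1/3}$, and some value of $U$ gives an error no larger than this. □

## 3. Main Results

Fix $m\ge1$ and a sequence $q$ as in Definition 2. The first result identifies the Gaussian *m*-AANA sequences.

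**Theorem 1.** *A standardized Gaussian sequence $\{X_n\}$ is m-AANA with coefficients $q$ if and only if it satisfies (3) in $L^2$. Thus the least admissible $q(n)$ is the norm of the projection of $X_n$ onto the closed convex cone generated by $X_{n+m},X_{n+m+1},\dots$.*

If no rate is prescribed, the Gaussian *m*-AANA property reduces, up to a vanishing perturbation, to a condition on pairs.

**Corollary 1.** *Let $\{X_n\}$ be a standardized Gaussian sequence. There is a standardized m-AANA sequence $\{Y_n\}$, with some coefficients, such that $\|X_n-Y_n\|\to0$ if and only if the correlations of $\{X_n\}$ satisfy (4). In that case $\{Y_n\}$ can be chosen Gaussian.*

The next theorem answers the question of the Introduction.

**Theorem 2.**

*(i) Suppose that*
$$N_q(t)=o(t^{-2})\qquad(t\downarrow0).\tag{9}$$
*Then for every standardized m-AANA sequence $\{X_n\}$ with coefficients $q$, there is a standardized m-obtuse sequence $\{Y_n\}$ with $\|X_n-Y_n\|\to0$. If $\{X_n\}$ is Gaussian, then $\{Y_n\}$ can be chosen Gaussian and m-NA.*

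*(ii) Suppose that (9) fails. Then there is a standardized Gaussian AANA sequence $\{X_n\}$ with coefficients $q$ such that no m-obtuse sequence satisfies $\|X_n-Y_n\|\to0$. Moreover, no m-NA sequence, Gaussian or not, satisfies $X_n-Y_n\to0$ in probability.*

When (9) fails, one can still ask whether the sequence stays correlated with some negatively associated sequence.

**Theorem 3.**

*(i) Suppose that*
$$N_q(t)=O(t^{-3})\qquad(t\downarrow0).\tag{10}$$
*Then there is $c=c(m,q)>0$ such that every standardized m-AANA sequence $\{X_n\}$ with coefficients $q$ has the following properties:*

- *any $k$ of its terms span a space of dimension at least $ck$;*
- *there are standardized uncorrelated variables $Y_n$ with $EX_nY_n\ge c$ for all $n$.*

*If $\{X_n\}$ is Gaussian, the $Y_n$ can be chosen independent and standard normal.*

*(ii) Suppose that (10) fails. Then there are a standardized Gaussian AANA sequence $\{X_n\}$ with coefficients $q$ and finite sets $S_k$ with $|S_k|\to\infty$ such that*
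$$\dim\operatorname{span}\{X_i:i\in S_k\}=o(|S_k|),\qquad\frac1{|S_k|}\sum_{i\in S_k}(EX_iY_i)^2\to0$$
*for every standardized m-obtuse sequence $\{Y_n\}$. In particular, $\liminf|EX_nY_n|=0$ for every standardized m-NA sequence $\{Y_n\}$. If $n^{1/3}q(n)\to\infty$, one can take $S_k=\{1,\dots,k\}$.*

**Remark 1.** For nonincreasing $q$, condition (9) means $q(n)=o(n^{-1/2})$, and (10) means $q(n)=O(n^{-1/3})$. Condition (9) is strictly weaker than $\sum q(n)^2<\infty$, as $q(n)\sim(n\log n)^{-1/2}$ shows. It fails for $q(n)=cn^{-1/2}$, however small $c>0$ is.

Finally, we return to the estimator (1). Let $\Phi$ be the standard normal distribution function, and put $\bar q_n=(n^{-1}\sum_{i\le n}q(i)^2)^{1/2}$.

**Theorem 4.** *Let $\{Z_n\}$ be a standardized Gaussian m-AANA sequence with coefficients $q$. Let $X_n=F^{-1}(\Phi(Z_n))$, where $F$ has a density $f$ that is positive and continuous at $x$. If $k_n\to\infty$ and $k_n/n\to0$, then $f_n(x)\to f(x)$ in probability. If in addition $f(y)-f(x)=O(|y-x|)$ as $y\to x$, then*
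$$f_n(x)-f(x)=O_P\big(k_n^{-1/2}+k_n/n+\bar q_n\big).$$
*Under (10), this bound is $O_P(n^{-1/3})$ for $k_n=\lfloor n^{2/3}\rfloor$.*

**Remark 2.** The results of [4] are stated for general *m*-AANA samples. They require $k_n^2/n\to\infty$, and their pointwise almost sure rate is $(\log n/n)^{1/4}$. Theorem 4 is restricted to Gaussian copulas and to convergence in probability. In that setting it recovers the range of $k_n$ known for independent data and, under (10), the independent-data rate.

**Remark 3.** We do not use the Bernstein inequality stated as Lemma 3 in [4], because it fails in that generality. Let $W,\xi_1,\xi_2,\dots$ be independent standard normal variables and put $V_n=\operatorname{sign}(\xi_n+n^{-1/4}W)$. By Lemma 1 and Theorem 1, $\{V_n\}$ is AANA with $q(n)=n^{-1/4}$. Conditioning on $W$ shows that $n^{-3/4}\sum_{i\le n}V_i\to\frac43\sqrt{2/\pi}\,W$ in probability. That inequality would instead give $P(|\sum_{i\le n}V_i|\ge n^{3/4})=O(n^{3/4}e^{-\sqrt n/3})$.

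## 4. Examples

The first two examples share the following construction. Let $T_1,T_2,\dots$ be disjoint finite sets, and let $0\le2u_k\le\min_{i\in T_k}q(i)$. Let $(G_i)_{i\in T_k}$ be independent centered Gaussian vectors with
$$EG_i^2\ge1,\qquad EG_iG_j\le u_k^2\quad(i\ne j\text{ in }T_k).$$
Take further independent standard normal variables $W_k$ and put
$$X_i=\frac{G_i+u_kW_k}{\|G_i+u_kW_k\|}\qquad(i\in T_k).\tag{11}$$
At all other indices use new independent standard normal variables.

For distinct $i,j\in T_k$,
$$\langle G_i-u_kW_k,\ G_j+u_kW_k\rangle=EG_iG_j-u_k^2\le0.$$
So Lemma 1 applies with $m=1$ and $p_i=2u_kW_k/\|G_i+u_kW_k\|$, and with $p_i=0$ outside the blocks. By Theorem 1, *the sequence (11) is AANA with coefficients $q$.*

**Case 1 (expanders).** Friedman's theorem [14] states that, for fixed $d\ge3$ and $\epsilon>0$, a random $d$-regular graph has second eigenvalue at most $2\sqrt{d-1}+\epsilon$ with probability tending to one. Hence, for every large $N$, there is a simple 16-regular graph on $N$ vertices whose adjacency matrix $\Gamma$ has second eigenvalue at most 8. For $0<\theta\le1$, put
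$$\Sigma=I-\frac{1+\theta}{16}\,\Gamma+\frac\theta N\,\mathbf 1\mathbf 1^\top.$$
Then $\Sigma\mathbf 1=0$, and the eigenvalues of $\Sigma$ on $\mathbf 1^\perp$ are at least $1-(1+\theta)/2\ge0$. So $\Sigma$ is a covariance matrix, and it can be used in (11) with $u^2=\theta/N$. For adjacent $i$ and $j$,
$$EX_iX_j=-\frac{1+\theta}{16}+O(1/N).\tag{12}$$

**Case 2 (spherical codes).** The following code is a classical one, associated with the elliptic quadric; compare [15]. We include the computation.

Let $s$ be an odd prime, let $\nu$ be a nonsquare in $\mathbb F_s$, and put $\chi(a)=\exp(2\pi\mathrm i a/s)$. On $\mathbb F_s^4$ define
$$\beta(v,w)=v_1w_1+v_2w_2+v_3w_3+\nu v_4w_4,\qquad\psi(v)=\beta(v,v).$$
The fourth power of the quadratic Gauss sum is $s^2$, so $\sum_w\chi(a\psi(w))=-s^2$ for $a\ne0$. Completing the square gives
$$\begin{aligned}\kappa(v):=\sum_{\psi(w)=0}\chi(2\beta(v,w))&=\frac1s\sum_{a\in\mathbb F_s}\sum_w\chi\big(a\psi(w)+2\beta(v,w)\big)\\&=s^31_{v=0}-s\sum_{a\ne0}\chi(-\psi(v)/a)\\&=s^31_{v=0}-s^21_{\psi(v)=0}+s.\end{aligned}$$
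In particular, $\psi$ has $d=\kappa(0)=s^3-s^2+s$ zeros.

By its definition as a sum of $d$ characters, the real matrix $(\kappa(v-v')/d)_{v,v'}$ is positive semidefinite and has rank at most $d$. Its diagonal entries are 1, and its other entries are at most $s/d\le4/s^2$. Any principal submatrix can therefore be used in (11) with $u=2/s$. This gives blocks of any size up to $s^4$ whose variables span a space of dimension at most $d+1\le s^3$.

**Case 3 (a non-Gaussian sequence with $q\equiv0$).** Pair the index $i$ with $i+m$ whenever $\lceil i/m\rceil$ is odd. Toss one fair coin. On heads, let the $X_i$ be independent symmetric signs. On tails, let the pairs be independent, each consisting of a symmetric sign and its negative.

Both conditional laws are NA [5], and $Eg(X_n)$ is the same under both. The covariance in (2) is therefore the average of two nonpositive covariances. So the sequence is AANA with $q\equiv0$. However, for $i\equiv1\pmod{2m}$,
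$$\operatorname{Cov}\big(\min(X_i,X_{i+m}),\ \min(X_{i+2m},X_{i+3m})\big)=1/16.$$
Suppose that $\{Y_n\}$ is *m*-NA and $X_n-Y_n\to0$ in probability. The same covariance, computed from the $Y_n$ truncated to $[-1,1]$, would be nonpositive and would tend to $1/16$. This is impossible, so the Gaussian assumption cannot be dropped from the *m*-NA conclusion of Theorem 2(i).

## 5. Proof of the Main Results

**Proof of Theorem 1.** Necessity was noted before Lemma 1. For sufficiency we use stochastic integrals, in the manner of Neveu's proof of hypercontractivity [16].

Represent the finitely many variables in (2) as $X_j=\langle x_j,B_1\rangle$, where $B$ is a finite-dimensional Brownian motion with filtration $(\mathcal F_t)$. First let $g$ and $h$ be smooth, bounded and nondecreasing, with bounded derivatives. Suppressing their arguments, the Clark–Ocone formula gives
$$g-Eg=\int_0^1\alpha_t\langle x_n,dB_t\rangle,\qquad h-Eh=\int_0^1\langle y_t,dB_t\rangle,$$
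where
$$\alpha_t=E[g'\mid\mathcal F_t]\ge0,\qquad y_t=\sum_{j=n+m}^{n+l}E[\partial_jh\mid\mathcal F_t]\,x_j.$$
The coefficients of $y_t$ are nonnegative, so (3) applies to it. The Itô isometry and the Cauchy–Schwarz inequality give
$$\operatorname{Cov}(g,h)=E\int_0^1\alpha_t\langle x_n,y_t\rangle\,dt\le q(n)\,E\int_0^1\alpha_t\|y_t\|\,dt\le q(n)\,[\operatorname{Var}g\operatorname{Var}h]^{1/2}.$$

It remains to show that such smooth functions approximate every nondecreasing Borel function in $L^2(\mu)$, where $\mu$ is a possibly singular probability measure on $\mathbb R^d$. By truncation and decomposition into level sets, it suffices to approximate the indicator of a nonempty increasing Borel set $A$.

Choose a nonempty compact set $A_0\subset A$ of nearly the same measure. Then $A_1=A_0+[0,\infty)^d$ is a closed increasing subset of $A$. The functions $(1-k\operatorname{dist}(\cdot,A_1))^+$ are Lipschitz and nondecreasing, and they tend boundedly to $1_{A_1}$. Mollifying them completes the approximation. The last assertion of the theorem follows from Lemma 1. □

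**Proof of Corollary 1.** Every standardized *m*-AANA sequence satisfies (4), and (4) is preserved by perturbations that tend to zero in $L^2$. This proves necessity.

Conversely, assume (4) and put $\eta_n=\sup\{\rho_{ij}^+:j\ge n,\ 1\le i\le j-m\}$. Condition (4) controls large $i$, and Lemma 2 controls each fixed $i$. Hence $\eta_n\downarrow0$. Let $W$ be a Brownian motion independent of $\{X_n\}$. For $j\ge i+m$,
$$\langle X_i-W(\eta_i),\ X_j+W(\eta_j)\rangle=\rho_{ij}-\eta_j\le0.$$
By Lemma 1 and Theorem 1, the sequence $Y_n=(X_n+W(\eta_n))/\sqrt{1+\eta_n}$ is *m*-AANA with coefficients $\min(1,2\sqrt{\eta_n})$. Clearly $\|X_n-Y_n\|\to0$. □

In the next two proofs we put $x_n=X_n$. We identify the summand $\ell^2$ of $H$ with the closed span of independent standard normal variables that are independent of $\{X_n\}$. Every element of $H$ is then a centered random variable. If $\{X_n\}$ is Gaussian, all these variables are jointly Gaussian.

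**Proof of Theorem 2.** (i) By (9) and $q(n)\to0$,
$$\sup_{t>0}\ t^2\,\#\{i\ge r:q(i)>t\}\to0\qquad(r\to\infty).$$
Lemma 5 therefore gives *m*-obtuse families $(y_i^{(r)})_{i\ge r}$ in $H$ with
$$\eta_r:=\sup_{i\ge r}\|x_i-y_i^{(r)}\|\to0.$$
For the finitely many $r$ to which the lemma does not apply, take $y_i^{(r)}=0$. We join these families by a slowly varying partition of unity, a device familiar from quasicentral approximate units [17].

Let $P_0=0$, and let $P_k$ project onto the span of $x_1,\dots,x_{n_k}$. By Lemma 2, we can choose $n_1<n_2<\cdots$ so that
$$\|P_kx_i\|\le1/k\qquad(i>n_{k+1}).$$
Let $(e_r)$ be the standard basis of $\ell^2$, and let $\phi_k\in\ell^2$ be the normalized indicator of the integers in $(k/2,k]$. Then $\|\phi_{k+1}-\phi_k\|\to0$. The formula
$$Jx=\sum_{k\ge1}(P_k-P_{k-1})x\otimes\phi_k$$
defines an isometry from $H_0$ into $H\otimes\ell^2$.

For $k\ge2$ and $n_k<i\le n_{k+1}$, put
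$$y_i=\sum_{k/2<r\le k}\phi_k(r)\,y_i^{(r)}\otimes e_r.$$
This is well defined because $r\le k\le n_k<i$. Put $y_i=0$ for $i\le n_2$. Each $\langle y_i,y_j\rangle$ is a nonnegative combination of the numbers $\langle y_i^{(r)},y_j^{(r)}\rangle$, so $(y_i)$ is *m*-obtuse.

For $n_k<i\le n_{k+1}$ we have $P_{k+1}x_i=x_i$ and $\|P_{k-1}x_i\|\le1/(k-1)$. Hence
$$\|Jx_i-x_i\otimes\phi_k\|\le\frac2{k-1}+\|\phi_{k+1}-\phi_k\|,\qquad\|y_i-x_i\otimes\phi_k\|\le\sup_{r>k/2}\eta_r.$$
Thus $\|Jx_i-y_i\|\to0$. Identify $JH_0$ with $H_0$, replace the finitely many zero vectors $y_i$ by new orthonormal vectors, and normalize the others. The resulting elements $Y_i$ of $H$ have the required properties.

(ii) There is $c\in(0,1]$ such that $N_q(t)\ge ct^{-2}$ for arbitrarily small $t$. We can therefore choose $t_k\downarrow0$ and finite sets $T_k$ with the following properties: $\max T_k<\min T_{k+1}$, each $T_k$ lies in one residue class modulo $m$, $q>t_k$ on $T_k$, and
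$$|T_k|\ge\frac c{2mt_k^2}.$$
Put $\theta=c/(8m)$ and $u_k^2=\theta/|T_k|$, so that $2u_k\le t_k$. Discard finitely many blocks if necessary, and use Case 1 on each remaining block. The sequence (11) is AANA with coefficients $q$.

Suppose that $(y_i)$ is *m*-obtuse and $\|X_i-y_i\|\to0$. Distinct vectors with indices in $T_k$ have nonpositive inner products. Dropping the nonadjacent pairs and using (12), we obtain
$$0\le\Big\|\sum_{i\in T_k}y_i\Big\|^2\le\sum_{i\in T_k}\Big(\|y_i\|^2+\sum_{j\text{ adjacent to }i}\langle y_i,y_j\rangle\Big)=|T_k|\,(-\theta+o(1)).$$
The error term is uniform in $i$ because each vertex has exactly 16 neighbors. This is a contradiction.

Now suppose that $\{Y_n\}$ is *m*-NA and $X_n-Y_n\to0$ in probability. Let $\tau_M$ denote truncation to $[-M,M]$. For fixed $M$, we have $\|\tau_M(X_n)-\tau_M(Y_n)\|\to0$. Hence $\|X_n-\tau_{M_n}(Y_n)\|\to0$ if $M_n\to\infty$ slowly enough. Truncation is nondecreasing, so the centered variables $\tau_{M_n}(Y_n)-E\tau_{M_n}(Y_n)$ are *m*-obtuse. This contradicts the preceding paragraph. □

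**Proof of Theorem 3.** (i) By (10), the $j$-th largest coefficient is $O(j^{-1/3})$. So $Q(T)=O(|T|^{1/3})$ uniformly in $T$, and (8) gives $\|R_T\|_{S_3}\le C|T|^{1/3}$ with $C=C(m,q)$.

Let $d$ be the number of eigenvalues of $R_T$ that are at least $1/2$. Since $\operatorname{tr}R_T=|T|$, these eigenvalues sum to at least $|T|/2$. Hölder's inequality gives
$$|T|/2\le d^{2/3}\,C|T|^{1/3}.$$
Hence there is an integer $M=M(m,q)$ such that
$$R_T\text{ has at least }|T|/M\text{ eigenvalues that are at least }1/2.\tag{13}$$
This proves the dimension bound.

Next let $w$ be a probability vector on a finite set $T$, with entries $w_{(1)}\ge w_{(2)}\ge\cdots$. Define $S:\mathbb R^T\to H$ by $Se_i=w_ix_i$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. Restrict $S$ to the $k$ coordinates of largest weight and apply (13) to those coordinates. The max–min principle gives
$$\sigma_{\lceil k/M\rceil}\ge w_{(k)}/\sqrt2.$$
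Summing over $k$, we obtain $\sum_j\sigma_j\ge1/(\sqrt2M)$.

Write the polar decomposition as $S=V(S^*S)^{1/2}$, with $V$ extended to an isometry from $\mathbb R^T$ into $H$. The vectors $y_i=Ve_i$ are orthonormal, and
$$\sum_iw_i\langle x_i,y_i\rangle=\operatorname{tr}(V^*S)=\sum_j\sigma_j.$$
Therefore $\sum w_i\|x_i-y_i\|^2\le2-\sqrt2/M$. Lemma 4 with $\eta'=2-1/M$ yields an orthonormal sequence in $H$ with $\langle x_n,y_n\rangle\ge1/(2M)$ for all $n$. In the Gaussian case its terms are independent. So $c=1/(2M)$ works.

(ii) Choose $t_k\downarrow0$ with $t_k^3N_q(t_k)\to\infty$. By Bertrand's postulate, there are odd primes $s_k\in[4/t_k,8/t_k]$. After passing to a subsequence, we can choose disjoint sets $T_k$ on which $q>t_k$, with
$$|T_k|=\min\big(s_k^4,\lfloor N_q(t_k)/2\rfloor\big).$$
Then $s_k^3=o(|T_k|)$. Use Case 2 on each block, which is allowed because $2u_k=4/s_k\le t_k$. The sequence (11) satisfies the dimension assertion with $S_k=T_k$.

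If $n^{1/3}q(n)\to\infty$, take instead, for all large $k$,
$$T_k=\{2^k,\dots,2^{k+1}-1\},\qquad t_k=\min\Big(2^{-k/4},\ \min_{i\in T_k}q(i)\Big),$$
and choose $s_k$ as before. Again $|T_k|\le s_k^4$ and $s_k^3=o(2^k)$. Summing over the blocks shows that $X_1,\dots,X_n$ span a space of dimension $o(n)$. So we may take $S_k=\{1,\dots,k\}$.

In either case, let $P$ project onto the span of $\{X_i:i\in S_k\}$. A standardized *m*-obtuse sequence $\{Y_n\}$ satisfies (3) with zero coefficients. By (5) and (6),
$$\sum_{i\in S_k}(EX_iY_i)^2\le\sum_{i\in S_k}\|PY_i\|^2\le8m\operatorname{rank}P=o(|S_k|).\qquad\square$$

**Proof of Theorem 4.** Here $C$ may depend on $m,q,F$ and $x$. Let $\rho_{ij}=EZ_iZ_j$. Put
$$M(h)=\#\{i\le n:|X_i-x|\le h\},\qquad p=P(|X_1-x|\le h).$$
Up to a null set, the event $\{|X_i-x|\le h\}$ says that $Z_i$ lies in a certain interval. Since $0<F(x)<1$, this interval stays in a fixed compact set when $h$ is small. On that set, for $|\rho|\le1/2$, the bivariate normal density divided by the product of its marginals is $1+O(|\rho|)$. So the two indicators have covariance at most $C|\rho_{ij}|p^2$ when $|\rho_{ij}|\le1/2$. Their covariance is always at most $p$.

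For fixed $i$, let $T=\{j\le n:|\rho_{ij}|>1/2\}$. By (5) and (6),
$$|T|/4\le8\big(m+N_q(1/8)+|T|/64\big),$$
so $|T|\le64(m+N_q(1/8))$. Also (6) gives $\sum_{i,j\le n}|\rho_{ij}|\le8n(m+n\bar q_n^2)$. Therefore
$$\operatorname{Var}M(h)\le C\big(np+n^2p^2\bar q_n^2\big).\tag{14}$$

Let $\omega_n$ be the supremum of $|f(y)/f(x)-1|$ over $|y-x|\le k_n/(nf(x))$. Take $\delta\in(0,1/2]$ with $\delta\ge3\omega_n$, and put $h_\pm=(1\pm\delta)k_n/(2nf(x))$. Then
$$|EM(h_\pm)-(1\pm\delta)k_n|\le\delta k_n/2.$$
If $M(h_-)<k_n\le M(h_+)$, then $h_-<a_n(x)\le h_+$, and so $|f_n(x)-f(x)|\le2\delta f(x)$. Chebyshev's inequality and (14) now give, for large $n$,
$$P\big(|f_n(x)-f(x)|>2\delta f(x)\big)\le C\delta^{-2}\big(k_n^{-1}+\bar q_n^2\big).$$
Since $\omega_n\to0$ and $\bar q_n\to0$, consistency follows. Under the Lipschitz assumption, $\omega_n=O(k_n/n)$, which gives the stated rate. Finally, (10) implies $\bar q_n=O(n^{-1/3})$. □

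## 6. Conclusions

For standardized Gaussian sequences, the distance between *m*-AANA and *m*-NA depends on the decay of the coefficients through two sharp conditions. Condition (9) is necessary and sufficient for every such sequence to be a vanishing perturbation of an *m*-NA sequence. Condition (10) is necessary and sufficient for every such sequence to stay uniformly correlated with one. When $n^{1/3}q(n)\to\infty$, the first $n$ observations can be linear functions of only $o(n)$ independent normal variables. The nearest neighbor estimator remains weakly consistent in all these regimes.

For non-Gaussian sequences, the same conditions govern approximation by negatively correlated sequences, while approximation by *m*-NA sequences can fail even for $q\equiv0$. We have not determined which coefficients allow every *m*-AANA sequence to be approximated by one with zero coefficients.
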